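# Spectral Spread and Polynomial-Time Recovery of Random Module Libraries from Deep Compositional Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether reusable modules can be learned efficiently when they are seen only inside deep, unlabeled compositions. Each task applies a hidden word of length at most $L$ in $r$ unknown $d\times d$ matrices and supplies one example, with Gaussian input and Gaussian noise of known level. The modules have independent Haar singular vectors and unknown, normalized singular values. We prove three results. First, the library is recovered, up to labeling and one global sign, from polynomially many tasks in polynomial time, although there may be $r^L$ programs. This requires non-constant spectra with quantitative conditioning and determinant separation, a library of at least polylogarithmic size, and a dimension polynomially larger than $r$, $L$ and the other hardness parameters. The program law must satisfy coverage and conditional-independence conditions, which hold for Markov grammars with transition probabilities at least $r^{-2}$. Second, under the same conditions, one example of any new program of length at most $L$ identifies that program. Third, non-constant spectra are needed: for orthogonal modules, uniform programs and $16L\le r\le d/4$, statistical-query learning has cost exponential in $L$. In the size regime of the first result, an inverse-polynomial Gaussian perturbation of these hard libraries makes them learnable in polynomial time.

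## 1. Introduction

A small library of modules can generate exponentially many tasks. A learner benefits from this only if it can find the library without meeting most of the tasks and without searching through them. Saravanan, Salla and Kota (2026) give a clean model for the question. A task draws a latent program from a stochastic grammar, multiplies the corresponding linear modules, and reports noisy examples of the product. They prove local identifiability and posterior contraction with at least $d+1$ examples per task. Their rate contains the number of programs, so at depth $L$ it can require $r^L$ tasks. It leaves open whether the library can be found at a cost polynomial in depth.

Existing algorithms do not settle this. The exponential task generalization of Abedsoltan et al. (2025) uses observed intermediate outputs. Schug et al. (2024) study identification when modules are combined linearly in a hypernetwork. For compositions of permutations, Wang et al. (2025) prove a statistical-query lower bound exponential in depth and overcome it with shallower tasks. Cheng (2026) learns random automata from final labels, but observes the words. General algorithms for mixtures of regressions (Cao et al., 2026) and smoothed Gaussian mixtures (Ge et al., 2015) are polynomial in the number of components, here up to $r^L$. The outputs in our model form a weight-tied deep Gaussian mixture, a class usually fitted by EM (Viroli & McLachlan, 2019). The closest algorithmic idea is that of Neyshabur and Panigrahy (2013) and Arora et al. (2014), who read the outer layer of one fixed sparse random network from output correlations. Here the layers are dense and reused, and their order changes unobserved from one example to the next.

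The quantity that governs our results is the *spectral spread*

$$v_a=\tfrac1d\|A_aA_a^\top-I\|_F^2$$

of a normalized module $A_a$. It vanishes exactly for isometries. When it is positive, every module in a program leaves a detectable mark on the output, and the size of that mark does not decay with depth.

Our first result uses these marks to recover a random library in polynomial time, under the conditions of Sections 2 and 3. The learner sees one example per task, with no program labels, intermediate outputs, anchor tasks or curriculum. Our second result decodes any new program from one example. Our third shows that at zero spread, statistical-query learning can be exponentially hard in depth. To our knowledge, the first is the only polynomial-time recovery guarantee for this model with exponentially many programs.

Section 2 gives the model and the identity behind the algorithm. Section 3 states the theorems, Section 4 outlines the proofs, and Section 5 discusses their scope. The appendices contain the proofs.

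## 2. Task Grammars over Isotropic Libraries

Write $\|\cdot\|$ for the operator norm and $\tau=d^{-1}\operatorname{tr}$. The letter $C$ denotes absolute constants. We fix a large absolute constant $C_0$, then a small one $c_0>0$, and always take $d$ sufficiently large. We write $f\prec g$, or $f=O_\prec(g)$, if $|f|\le d^{Cc_0}g$ with $C$ independent of $c_0$.

**Programs and data.** We read programs from the output end, reversing the convention of Saravanan et al. For a word $z=z_1\cdots z_j$ over $[r]$, put

$$A_z=A_{z_1}\cdots A_{z_j},\qquad P_z=A_zA_z^\top,\qquad A_\emptyset=I.$$

The learner observes independent pairs $(x_i,y_i)$, $i\le m$, where

$$y_i=A_{Z_i}x_i+\sigma\xi_i,\qquad Z_i\sim\pi,\qquad x_i,\xi_i\sim\mathcal N(0,I_d),$$

and $Z_i,x_i,\xi_i$ are independent. It knows $r,L,\sigma$ and the numbers $v,K,\Gamma,k,p$ below.

**Assumption 1 (Library).** We have $A_a=U_aD_aV_a^\top$, where all $U_a,V_a$ are independent Haar matrices in $O(d)$. The $D_a$ are fixed, unknown, positive diagonal matrices with $\tau(D_a^2)=1$. For some $v\in(0,1]$ and $K,\Gamma\ge2$, and all $a\ne b$,

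$$v_a\ge v,\qquad \|D_a\|\le K,\qquad \|D_a^2-I\|\le K\sqrt v,$$
$$\|D_a^{-1}\|\le\Gamma,\qquad |\log\det D_a-\log\det D_b|\ge1/\Gamma .$$

We remove the labeling symmetry by numbering modules in increasing order of $\det D_a$.

**Assumption 2 (Grammar).** The unknown law $\pi$ does not depend on the $U_a,V_a$. For some integer $k\ge1$ and some $p>0$:

1. programs have length between $k+3$ and $L$;
2. each word of length $k+3$ is a prefix of $Z$ with probability at least $p$;
3. given letters $4,\dots,k+3$, the first three letters are independent of the rest of the program.

The law of the remaining letters is otherwise arbitrary.

**Prefix overlap.** If the longest common prefix of $z$ and $w$ has length $\ell$, define

$$\Omega(z,w)=v_{z_1}+\dots+v_{z_\ell}.$$

**Proposition 2.1 (Gram matrices record prefixes).** *Under Assumption 1, suppose $K,r,L\le d^{c_0}$. With probability at least $1-\exp(-d^{c_0})$, all words $z,w$ of length at most $L$ satisfy*

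$$\|A_z\|\prec1,\qquad \tau(P_zP_w)=1+\Omega(z,w)+O_\prec(d^{-1/2}).\tag{1}$$

The words may repeat letters in any pattern.

## 3. Main Results

**Size regime.** For a target accuracy $\varepsilon\in(0,1)$, we require

$$r\ge(K\log d)^{C_0},\qquad r^k\ge L^{C_0},\qquad \max\Big\{r,\,L,\,\tfrac1p,\,\tfrac1v,\,1+\sigma,\,\log\tfrac\Gamma\varepsilon\Big\}\le d^{c_0}.\tag{2}$$

The depth may be a power of $d$ and may greatly exceed $r$. Running time counts real arithmetic operations.

### 3.1. Library recovery and one-example transfer

**Theorem 3.1 (Polynomial-time recovery).** *Suppose Assumptions 1 and 2 and condition (2) hold. There is an algorithm that uses $m=\lceil(d\Gamma)^C\varepsilon^{-2}\rceil$ tasks, with one example each, and runs in time polynomial in $m$. With probability at least $1-1/d$ over the library and data, it returns all the programs $Z_1,\dots,Z_m$ exactly, together with matrices satisfying*

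$$\min_{s\in\{\pm1\}}\ \max_{a\in[r]}\|\widehat A_a-sA_a\|_F\le\varepsilon .$$

The global sign is unidentifiable when all programs have even length. Since the programs are recovered, estimating $\pi$ reduces to estimating a law from observed words.

**Theorem 3.2 (Transfer to every program).** *The success event in Theorem 3.1 can be chosen so that the following also holds. Let $z$ be any word of length at most $L$, inside or outside the support of $\pi$. From one fresh example of $z$, a decoder using $O(rLd^2)$ operations returns $z$ and a sign $s'$ with*

$$\|s'\widehat A_z-A_z\|_F\le\varepsilon,$$

*with probability at least $1-\exp(-d^{c_0})$ over that example.*

### 3.2. The isometric boundary

Let $O_a$ be Haar orthogonal and let $\Xi_a$ have $\mathcal N(0,1/d)$ entries, all independent. For known $\rho\in[0,1]$, set

$$\widetilde A_a=\sqrt{1-\rho^2}\,O_a+\rho\,\Xi_a,\qquad A_a=\sqrt d\,\widetilde A_a/\|\widetilde A_a\|_F.\tag{3}$$

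This family runs from orthogonal modules at $\rho=0$ to normalized Gaussian modules at $\rho=1$.

**Corollary 3.3 (Perturbed isometries are learnable).** *There is an absolute $c_1>0$ with the following property. Let the library be given by (3), with $\rho>0$. Let programs of length $L\ge4$ follow a fixed, possibly inhomogeneous Markov chain whose initial and transition probabilities are at least $r^{-2}$. Suppose*

$$r\ge(30\log d)^{C_0},\qquad \max\{r,L,1/\rho,1+\sigma,\log(1/\varepsilon)\}\le d^{c_1}.$$

*Then the conclusions of Theorems 3.1 and 3.2 hold with $m=d^{O(1)}\varepsilon^{-2}$ and training success probability at least $1-2/d$.*

A statistical query of tolerance $\eta$ (Kearns, 1998) specifies a $[0,1]$-valued function of one task's data. The oracle may return any number within $\eta$ of its mean.

**Theorem 3.4 (Exact isometries are hard).** *Let $\rho=0$, let $\pi$ be uniform on $[r]^L$, and let $8L\le r\le d/4$. Allow any fixed number of examples per task and any $\sigma\ge0$. Suppose an algorithm makes $Q$ queries of tolerance $\eta$ and outputs $r$ matrices. Suppose also that, against every oracle, with probability at least $1/2$ some output is within Frobenius distance $\sqrt d/2$ of some $\pm A_a$. Then*

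$$Q/\eta^2\ge\tfrac14\,(r/8L)^{L/2}.$$

For example, take uniform programs, $r=L^2$, and $d$ a large fixed power of $L$. At $\rho=0$, even approximating one module has statistical-query cost $\exp(\Omega(L\log L))$, with $\Omega$ in its asymptotic sense. At $\rho=1/L$, the whole library is learned in time polynomial in $L$.

## 4. Proof Architecture

**Long products.** Multiplying operator norms gives only $\|A_z\|\le K^L$. We instead expand traces by Weingarten calculus and show that each leading term is determined by few choices. This gives (1), with errors polynomial in depth (Appendices A and B).

**From outputs to a prefix tree.** By (1), $\langle y_i,y_l\rangle^2/d$ has mean close to $(1+\sigma^2)^2+\Omega(Z_i,Z_l)$. One such number is too noisy to use. We therefore compare two tasks through their inner products with all other tasks, as in neighborhood methods for networks (Zhang et al., 2017). This sorts the tasks by their first $k+3$ letters.

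**From the tree to the modules.** Averaging class covariances uniformly over letters $4,\dots,k+3$ gives matrices $A_uGA_u^\top$, $|u|=3$, with one common unknown $G$. Determinants name the letters consistently across branches. A linear system then gives $A_uA_{u'}^{-1}$ up to scale. Reducing simultaneous congruence to linear algebra is familiar from polynomial isomorphism (Berthomieu et al., 2015).

Because modules are reused, the first two levels of the tree give

$$R_b=A_bA_1^{-1}\qquad\text{and}\qquad A_aR_bA_a^{-1}.$$

A second linear system finds the conjugating matrix $A_a$. The deep part of the program is never inverted, so errors pass through only a bounded number of steps. Stability follows from quantum-expander-type gaps (cf. Hastings, 2007). The main difficulty is that $G$ depends on the same library, and Lemma B.1 controls this dependence.

**Decoding.** The decoder grows a word $w$ by appending a letter that increases $\|A_w^\top y\|^2$. This resembles length-based attacks in group-based cryptography (Hughes & Tannenbaum, 2002). Identity (1) supplies the margin at every depth.

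## 5. Discussion

In the regime (2), the number of programs does not govern the cost of learning the library, and anchors are unnecessary. Local regularity does not govern it either. The hard libraries of Theorem 3.4 satisfy both regularity conditions of Saravanan et al. (Remark E.1). Spectral spread is therefore an additional hardness label for compositional benchmarks. A benchmark built from norm-preserving operations may display a difficulty that disappears under a small perturbation.

Our guarantees are average-case in the singular vectors, and the polynomial exponents are large and unoptimized. They do not cover libraries of constant size, depth comparable to $d$, nonlinear modules, or grammars that forbid short prefixes. The lower bound concerns statistical queries only.

## A. A Trace Expansion for Long Words

Consider

$$T=\operatorname{tr}(F_1M_1\cdots F_NM_N),\qquad N\text{ even}.$$

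Each *factor* $F_s$ is $U_a$ or $U_a^\top$ for some *label* $a$. Each *corner* $M_s$ is deterministic, with $\|M_s\|\le K^2$. A corner is a *turn* if exactly one of its two cyclically adjacent factors is transposed. Assume that there are $t\ge2$ turns, and that all other corners satisfy $\|M_s\|_F^2\le d$.

### A.1. Pairings and surfaces

For pairings $\alpha,\beta$ of a set $S$, let $\delta(\alpha,\beta)$ be $|S|/2$ minus the number of cycles of $\alpha\cup\beta$. This is the graph distance between pairings when one move rewires two pairs. The orthogonal Weingarten formula (Collins & Śniady, 2006) states that

$$\mathbb E\prod_{s\in S}U_{i_sj_s}=\sum_{\alpha,\beta}\operatorname{Wg}(\alpha,\beta).$$

The sum is over pairings for which $i$ is constant on the pairs of $\alpha$ and $j$ on those of $\beta$. The matrix $\operatorname{Wg}$ is the inverse of $(d^{|S|/2-\delta(\alpha,\beta)})_{\alpha,\beta}$.

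Each factor has a *row end* and a *column end*, corresponding to the indices of $U_a$. Given pairings $\alpha,\beta$ of all $N$ factors, draw *pair edges* between row ends according to $\alpha$, and between column ends according to $\beta$. These edges link the corners into *circuits*. Each circuit contributes the trace of a product of its corners or their transposes. Applying the formula label by label gives

$$\mathbb ET=\sum_{\alpha,\beta}d^{-N/2}f_{\alpha\beta}(1/d)\prod_{\text{circuits}}\operatorname{tr}(\cdots),\tag{4}$$

summed over pairings that join only equal labels. Here $f_{\alpha\beta}(\zeta)$ is the product, over labels, of the corresponding entries of $(\zeta^{\delta})^{-1}$.

Draw $T$ as a polygon whose sides are alternately factors and corners. Add the pair edges, and attach a disc along each circuit and each cycle of $\alpha\cup\beta$. The result is a closed connected surface with $2N$ vertices and $3N$ edges. If there are $n_c$ circuits, its Euler characteristic is $2-g$, where

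$$g=1+N/2+\delta-n_c\ge0.$$

### A.2. Bounds polynomial in the length

**Lemma A.1.** *There is an absolute $C$ such that, if $(KN)^C\le\sqrt d$:*

1. *Each term of (4) is bounded in absolute value by a number $\omega(\alpha,\beta)$ that does not depend on the labels or corner matrices. For every integer $b\ge0$, summing over all pairs of pairings,*
$$\sum_{g(\alpha,\beta)\ge b}\omega(\alpha,\beta)\le d^{1-b/2}(KN)^{Ct}.$$
2. *We have $|\mathbb ET/d-T_{\rm free}|\le(KN)^{Ct}d^{-1/2}$. Here $T_{\rm free}$ is the normalized trace obtained by replacing the $U_a$ with free Haar unitaries, free from the matrix algebra.*

*Proof.* **Coefficients.** The following crude estimate suffices; see Collins and Matsumoto (2017) for sharper ones. At most $N^{2j}$ pairings lie at distance $j$ from a given one. For complex $|\zeta|\le1/(4N^3)$, the off-diagonal absolute row sums of $(\zeta^\delta)$ are therefore at most $1/(2N)$.

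By the Neumann series, $f_{\alpha\beta}$ is analytic on this disc and bounded by $(1+1/N)^{N/2}\le2$. By the triangle inequality for $\delta$, it vanishes at $0$ to order at least $\delta=\delta(\alpha,\beta)$. Let $\mu_{\alpha\beta}$ be its coefficient of $\zeta^\delta$. Schwarz's lemma gives

$$|f_{\alpha\beta}(1/d)|\le2(4N^3/d)^\delta,\qquad |f_{\alpha\beta}(1/d)-\mu_{\alpha\beta}d^{-\delta}|\le4(4N^3/d)^{\delta+1}.\tag{5}$$

**Counting.** A circuit with one corner joins two ends of the same type, so that corner is a turn. Let $n_1\le t$ be the number of such circuits. Since circuit lengths sum to $N$,

$$\sum_{\text{circuits of length }\ell\ge3}(\ell-2)+2\delta=n_1+2g-2\le t+2g.$$

Thus $\delta=O(t+g)$, and only $O(t+g)$ corners lie in circuits of length other than two. Also, at most $4\delta$ factors have $\alpha(s)\ne\beta(s)$.

Mark factor $1$. Also mark factor $s+1$ if $\alpha$ and $\beta$ differ at $s$ or at $s+1$, or if the circuit through $M_s$ does not have length two. If $s+1$ is unmarked, following that circuit determines $\alpha(s+1)=\beta(s+1)$ from $\alpha(s)$. Hence $(\alpha,\beta)$ is determined by the $O(t+g)$ marked factors and their partners. There are at most $N^{O(t+g)}$ pairs with a given $g$.

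**Summation.** A circuit consisting of two non-turn corners has trace at most $d$ in absolute value, by Cauchy–Schwarz. The other circuits contain $O(t+g)$ corners in total. By (5), we may take $\omega=d^{1-g}(KN)^{O(t+g)}$. Summing a geometric series proves part 1.

Part 1 and the second bound in (5) show that $\mathbb ET/d$ is within $(KN)^{Ct}d^{-1/2}$ of

$$\sum_{g=0}\mu_{\alpha\beta}\prod_{\text{circuits}}\tau(\cdots),$$

where the sum is again over pairings joining equal labels. This expression is unchanged when each corner $M$ is replaced by $M\otimes I_n$. Let $n\to\infty$. Independent Haar orthogonal matrices are asymptotically free Haar unitaries, free from deterministic matrices (Collins & Śniady, 2006). The expression therefore equals $T_{\rm free}$. ∎

## B. Geometry of the Library

Put $q=2\lceil d^{3c_0}\rceil$ and $B_a=D_aV_a^\top$. In B.1 and B.2 we condition on the $V_a$. For a word $u$ and a letter $a$, define

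$$\Delta_{ua}=P_{ua}-P_u=A_uU_a(B_aB_a^\top-I)U_a^\top A_u^\top .$$

Then $P_z-I$ is the sum of $\Delta_u$ over the nonempty prefixes $u$ of $z$.

### B.1. Proof of Proposition 2.1

**Norms.** For nonempty $z$, the trace $\operatorname{tr}P_z^{10q}$ has $20q$ turns and at most $20qL$ factors. Lemma A.1 shows that $\|P_z\|$ has $L^{10q}$ norm $\prec1$.

**Means.** We compute in the free model, with Haar unitaries $\mathsf u_a$. Consider a product of at least one $\mathsf u_a^{\pm1}$, interleaved with matrices. Call it *reduced* if every matrix lying between a unitary and its own inverse has trace zero. Reduced products have trace zero: split the other matrices into scalar and traceless parts and apply freeness.

Each $\Delta_u$ is reduced, as is $\Delta_u\Delta_w$ when $u$ and $w$ start with different letters. For matrices $X,Y$,

$$\tau(\Delta_uX\Delta_wY)=\tau(X)\tau(Y)\tau(\Delta_u\Delta_w),$$

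because if $X$ or $Y$ is traceless, a cyclic shift of the product is reduced. Taking $X=Y=B_a^\top B_a$ gives $\tau(\Delta_{au}\Delta_{aw})=\tau(\Delta_u\Delta_w)$ for nonempty $u,w$. Further, $\tau(\Delta_a^2)=v_a$, and for nonempty $w$,

$$\tau(\Delta_a\Delta_{aw})=\tau\big((B_aB_a^\top-I)B_a\Delta_wB_a^\top\big)=0.$$

So the $\Delta_u$ are centered and mutually orthogonal, and $\tau(\Delta_{ua}^2)=v_a$. The free value of $\tau(P_zP_w)$ is therefore $1+\Omega(z,w)$. By Lemma A.1 with $t\le4$, the actual mean differs from it by $O_\prec(d^{-1/2})$.

**Concentration.** The log-Sobolev inequality on $SO(d)^r$ (Meckes, 2019) and the moment inequality of Aida and Stroock (1994) give, for smooth $f$,

$$\|f-\mathbb Ef\|_{L^q}\le C\sqrt{q/d}\,\big\||\nabla f|\big\|_{L^q}.$$

Take $f=\tau(P_zP_w)$, with its Euclidean gradient. Polynomials of degree less than $d$ have equal means over $SO(d)$ and $O(d)$. Since $q$ is even and $qL\prec1$, the inequality also holds for this $f$ on $O(d)^r$.

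The gradient has at most $4L$ terms. Each is $d^{-1}$ times a product of one $B_a$ and at most five word matrices, possibly transposed. By Hölder's inequality, its $L^q$ norm is $\prec d^{-1/2}$.

Markov's inequality now gives (1) for each pair $z,w$, with failure probability $O(e^{-q})$. A union bound over at most $r^{2L+2}$ pairs completes the proof. ∎

### B.2. The averaged inner Gram matrix

For the rest of Appendices B and C, assume the hypotheses of Theorem 3.1. Generate a word $W$ by choosing $k$ uniform letters and continuing as $Z$ would continue if these were its letters $4,\dots,k+3$. Put $G_0=\mathbb E_WP_W$.

**Lemma B.1.** *With probability at least $1-d^{-2}$, we have $\|G_0-I\|\le\sqrt v\,r^{-1/4}$.*

*Proof.* Write

$$G_0-I=\sum_{j\le L}E_j,\qquad E_j=\mathbb E_W\big[\mathbf 1\{|W|\ge j\}\,\Delta_{W_1\cdots W_j}\big].$$

Let $h=2\lceil\log d\rceil$. Expand $\mathbb E\operatorname{tr}(E_j/\sqrt v)^h$ using $h$ independent copies of $W$, and apply (4). The polygon consists of $h$ *blocks*, each with $2j$ factors. The only turn inside a block is its central corner $(B_aB_a^\top-I)/\sqrt v$, which has norm at most $K$ and trace zero. We may discard all terms in which a central corner forms a circuit by itself, since they vanish.

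Call a block *internal* if some pair edge has both endpoints in it. Let $b$ be the number of internal blocks.

*Step 1: $g\ge b$.* Suppose $b\ge1$. In each internal block, choose a pair edge whose endpoints are closest along that block. Its endpoints are not adjacent, since adjacent endpoints would make the central corner a circuit.

Close each chosen edge with a chord inside the polygon. This gives $b$ disjoint simple closed curves. The chords divide the polygon into $b$ caps and one middle region. Each cap has a vertex strictly between the endpoints of its chord. By minimality, the pair edge at that vertex leads to another cap or to the middle region.

Cut the surface along the curves. The component containing the middle region has at least $b$ boundary circles, so its Euler characteristic is at most $2-b$. Every other component contains a cap, hence at least two caps. It therefore has at least two boundary circles and nonpositive Euler characteristic. Cutting along circles preserves the total Euler characteristic, so $2-g\le2-b$.

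*Step 2: the other blocks constrain the labels.* Let $\kappa=\min(j,k)$. In a non-internal block, each of the first $\kappa$ letters is paired with a letter of another block, and the two labels must agree. By averaging over orderings of the blocks, there is an ordering in which at least $(h-b)\kappa/2$ of these letters are paired with an earlier block.

Reveal the copies of $W$ in that order. The first $\kappa$ letters of each copy are uniform and independent of the earlier copies. The labels are therefore compatible with $(\alpha,\beta)$ with probability at most $r^{-(h-b)\kappa/2}$.

*Step 3: summation.* Lemma A.1 gives

$$\mathbb E\operatorname{tr}(E_j/\sqrt v)^h\le d\,(2Kjh)^{Ch}\sum_{b=0}^hr^{-(h-b)\kappa/2}d^{-b/2}\le d\Big[(2Kjh)^C\big(r^{-\kappa/2}+d^{-1/2}\big)\Big]^h.$$

Apply Markov's inequality and sum over $j$. With failure probability at most $Ld^{-3}$,

$$\|G_0-I\|\le\sqrt v\sum_{j\le L}(Kj\log d)^C\big(r^{-\min(j,k)/2}+d^{-1/2}\big).$$

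The sum is at most

$$C(K\log d)^C\big(r^{-1/2}+L^{C+1}r^{-k/2}\big)+O_\prec(d^{-1/2}).$$

By (2), this is at most $r^{-1/4}$ when $C_0$ is large and $c_0$ is small. ∎

### B.3. Spectral gaps and nonvanishing traces

Write $\operatorname{avg}_b=r^{-1}\sum_{b\in[r]}$. Define $G_{i+1}=\operatorname{avg}_bA_bG_iA_b^\top$ for $i=0,1$.

**Lemma B.2.** *With probability $1-O(rd^{-2})$, the following hold.*

1. *$\|G_i-I\|\le1/2$ for $i=0,1,2$.*
2. *Let $M_b=A_bG_iA_b^\top$, with $i\in\{0,1\}$. For all matrices $H,H'$ with $\operatorname{tr}H+\operatorname{tr}H'=0$ and $\|H\|_F^2+\|H'\|_F^2=1$,*
$$\operatorname{avg}_b\|HA_b-A_bH'\|_F^2\ge\tfrac12,\qquad \operatorname{avg}_b\|HM_b-M_bH'\|_F^2\ge\tfrac v4.\tag{6}$$
3. *$|\operatorname{tr}(A_bA_1^{-1})|\ge d^{-12}$ for every $b$.*

*Proof.* We use matrix Hoeffding (Tropp, 2012) in the following form. An average of $r$ independent symmetric matrices, of size at most $2d^2$ and norm at most $R$, is within $CR\sqrt{\log d/r}$ of its mean with probability at least $1-d^{-2}$.

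*Part 1.* Since $\mathbb E\Delta_b=0$, we get $\|\operatorname{avg}_b\Delta_b\|\le\sqrt v\,r^{-1/4}$. Also

$$\|G_{i+1}-I\|\le\|\operatorname{avg}_b\Delta_b\|+K^2\|G_i-I\|.$$

Lemma B.1 and (2) give $K^2\|G_i-I\|\le\sqrt v\,r^{-1/5}$ for $i\le2$.

*Part 2.* Orthogonal invariance gives $\mathbb EA_bA_b^\top=I$, $\mathbb EA_b^\top XA_b=\tau(X)I$, and

$$\mathbb E\Delta_bX\Delta_b=\frac{d\,v_b}{(d-1)(d+2)}\Big((\operatorname{tr}X)I+X^\top-\tfrac2dX\Big).$$

Since $\operatorname{tr}H\operatorname{tr}H'\le0$, it follows that

$$\mathbb E\|HA_b-A_bH'\|_F^2\ge1,\qquad \mathbb E\|H\Delta_b-\Delta_bH'\|_F^2\ge v(1-2/d).$$

These quadratic forms in $(H,H')$ have norms at most $2K^2$ and $2K^2v$. By Hoeffding, their averages are at least $1/2$ and $v/2$, uniformly in $(H,H')$. This proves the first bound in (6).

For the second, subtract from $HM_b-M_bH'$ its average over $b$. This can only decrease the mean square, and it replaces $M_b$ by $M_b-G_{i+1}$. By part 1,

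$$\|M_b-G_{i+1}-\Delta_b\|\le2\sqrt v\,r^{-1/5}.$$

The triangle inequality gives the second bound.

*Part 3.* The case $b=1$ is trivial. For $b\ne1$, condition on everything except $U_b$. The trace then has the law of $\sum_i\lambda_iU_{ii}$, where $U$ is Haar and $\lambda_1=\|B_bA_1^{-1}\|\ge1/K$.

For a uniform angle $\theta$,

$$\Pr(|a_0+a_1\cos\theta+a_2\sin\theta|\le s)\le C\sqrt{s/|a_1|}.$$

Apply this first to a random rotation of columns $1,2$ of $U$, and then to one of columns $1,3$:

$$\begin{aligned}\Pr\Big(\Big|\sum_i\lambda_iU_{ii}\Big|\le\lambda_1d^{-11}\Big)&\le Cd^{-2}+\Pr\big(|\lambda_1U_{11}+\lambda_2U_{22}|\le\lambda_1d^{-7}\big)\\&\le Cd^{-2}+\Pr(|U_{11}|\le d^{-3})=O(d^{-2}).\end{aligned}$$

A union bound over $b$ completes the proof. ∎

## C. The Algorithm: Proofs of Theorems 3.1 and 3.2

Fix a library satisfying (1) and the conclusions of Lemma B.2. Given its program $z$, an output is $\mathcal N(0,\Sigma_z)$, where $\Sigma_z=P_z+\sigma^2I$.

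A quadratic form with matrix $M$ in standard Gaussians deviates from its mean by at most $Cq\|M\|_F$, except with probability $2e^{-q}$. By (2), $\log(m^2r^{L+1})=o(q)$. So with probability at least $1-e^{-q/2}$, for all $i\ne j$ and all $|w|\le L$,

$$\begin{aligned}
y_i^\top\Sigma_wy_i/d&=(1+\sigma^2)^2+\Omega(Z_i,w)+O_\prec(d^{-1/2}),\\
y_i^\top\Sigma_wy_j/d&=O_\prec(d^{-1/2}),
\end{aligned}\tag{7}$$

and

$$\begin{aligned}
\|A_w^\top y_i\|^2/d&=1+\sigma^2+\Omega(Z_i,w)+O_\prec(d^{-1/2}),\\
\langle y_i,A_{Z_i}x_i\rangle/d&=1+O_\prec(d^{-1/2}),\qquad \|x_i\|^2,\ \|y_i\|^2\prec d.
\end{aligned}\tag{8}$$

Let $I_u$ be the set of tasks whose program starts with $u$. By a Chernoff bound, with failure probability at most $d^{-2}$, we have $|I_u|\ge mp/2$ for all $|u|\le k+3$.

### C.1. Recovering the prefix tree

We start from $I_\emptyset=[m]$. Given the set $I_u$ with $|u|<k+3$, we split it into the sets $I_{ua}$, without yet naming the letters.

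Put $S_{il}=\langle y_i,y_l\rangle^2/d$. For distinct $i,j\in I_u$, form the quadratic polynomial

$$\widehat Q_{ij}(\theta)=\frac1m\sum_{l\in I_u\setminus\{i,j\}}(S_{il}-\theta)(S_{jl}-\theta).$$

Let $\widehat\theta$ be the least $\theta\ge0$ at which some $\widehat Q_{ij}(\theta)\le d^{-1/3}$. Put $i$ and $j$ in the same class exactly when $\widehat Q_{ij}(\widehat\theta)\ge pv^2/2$.

To analyze this rule, let $\theta_u=(1+\sigma^2)^2+\Omega(u,u)$. For $w$ starting with $u$, let

$$\phi_i(w)=\Omega(Z_i,w)-\Omega(u,u).$$

This is at least $v$ if $Z_i$ and $w$ have the same next letter, and is zero otherwise. With $Z\sim\pi$ fresh, define

$$Q_{ij}(\theta)=\mathbb E_Z\big[\mathbf 1\{Z\text{ starts with }u\}(\phi_i(Z)+\theta_u-\theta)(\phi_j(Z)+\theta_u-\theta)\big].$$

Condition on tasks $i$ and $j$. Given $Z_l=w$, the Gaussian moment formulas give

$$\mathbb ES_{il}=y_i^\top\Sigma_wy_i/d,\qquad \operatorname{Cov}(S_{il},S_{jl})=2(y_i^\top\Sigma_wy_j/d)^2.$$

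The coefficients of $\widehat Q_{ij}$ are averages over $l$ of independent variables with $L^q$ norm $\prec1$. By the Marcinkiewicz–Zygmund inequality, they are within $O_\prec(m^{-1/2})$ of their means, except with probability $O(e^{-q})$. Using (7), $m\ge d$ and a union bound, we obtain

$$|\widehat Q_{ij}(\theta)-Q_{ij}(\theta)|\le d^{-1/3}\qquad(0\le\theta\le\theta_u)$$

for all $u,i,j$, with failure probability at most $e^{-q/2}$.

A pair with different next letters has $\phi_i\phi_j=0$, and hence $Q_{ij}(\theta_u)=0$. Therefore $\widehat\theta\le\theta_u$. Every pair satisfies $Q_{ij}(\widehat\theta)\ge p(\theta_u-\widehat\theta)^2$, so $\theta_u-\widehat\theta\prec d^{-1/6}$.

It follows that $Q_{ij}(\widehat\theta)\prec d^{-1/6}$ when the next letters differ, while $Q_{ij}(\widehat\theta)\ge pv^2$ when they agree. Since $pv^2\ge d^{-3c_0}$, the rule is correct. Induction recovers the tree to depth $k+3$.

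### C.2. Covariances and letter names

For each leaf $u$, compute

$$\widehat C_u=|I_u|^{-1}\sum_{i\in I_u}y_iy_i^\top-\sigma^2I.$$

At every other node, let $\widehat C_u$ be the unweighted average over its children. By part 3 of Assumption 2, the corresponding population matrices are exactly

$$C_u=A_uG_{3-|u|}A_u^\top,\qquad 1\le|u|\le3.\tag{9}$$

There are at most $1/p$ leaves. Given the class sizes, each true leaf class has mean squared Frobenius error $\prec d^2/m$. Hence, except with probability $d^{-2}$, all the errors are at most $e_m=d^3/\sqrt m$.

From now on, "poly" denotes a quantity bounded by $(d\Gamma)^C$. The matrices in (9), the $A_u$ with $|u|\le3$, and their inverses all have norm at most poly.

For fixed $|u|\le2$, the difference $\log\det C_{ub}-2\log\det D_b$ does not depend on $b$. The log-determinants are estimated to within $\mathrm{poly}\cdot e_m$, which is less than $1/\Gamma$ for our choice of $m$. Sorting the children of each node by determinant therefore names the first three letters correctly.

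### C.3. Two linear systems

We use the following elementary fact. Suppose a linear map has a one-dimensional kernel and all its other singular values are at least $\gamma$. Perturb the map by at most $e$ in norm. A least right singular vector of the perturbed map has image of norm at most $2e$ under the original map. It is therefore within $2e/\gamma$ of the kernel.

**Ratios.** Let $u,u'$ have the same length, either one or two. Consider the map

$$(X,Y)\longmapsto(XC_{u'b}-C_{ub}Y)_{b\in[r]}.$$

Substitute $H=A_u^{-1}XA_{u'}$ and $H'=A_u^\top YA_{u'}^{-\top}$. With $M_b=A_bG_{2-|u|}A_b^\top$, the $b$th coordinate becomes

$$A_u(HM_b-M_bH')A_{u'}^\top.$$

These changes of variables have condition number at most poly. By the second bound in (6), the kernel is spanned by $(A_uA_{u'}^{-1},A_u^{-\top}A_{u'}^\top)$, and the other singular values are at least $1/\mathrm{poly}$.

Apply this with $(u,u')=(b,1)$ and $(ab,a1)$, and divide each resulting $X$ by its trace. Part 3 of Lemma B.2 makes this division stable. With $R_b=A_bA_1^{-1}$, we obtain

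$$X_b=\frac{R_b}{\operatorname{tr}R_b},\qquad X_{ab}=\frac{A_aR_bA_a^{-1}}{\operatorname{tr}R_b},$$

each to within $\mathrm{poly}\cdot e_m$.

**Modules.** For each $a$, consider the map

$$Y\longmapsto(X_{ab}Y-YX_b)_{b\in[r]}.$$

Substitute $Y=A_aH$ and put $H'=A_1^{-1}HA_1$. The $b$th coordinate becomes

$$A_a(A_bH'-HA_b)A_1^{-1}/\operatorname{tr}R_b.$$

It vanishes for scalar $H$. If $H$ is traceless then so is $H'$, and the first bound in (6) applies. Thus the kernel is spanned by $A_a$, and the other singular values are at least $1/\mathrm{poly}$.

Take a least singular vector of the estimated map and scale it to Frobenius norm $\sqrt d$. If the exponent in $m$ is large enough, this gives

$$\|\widehat A_a-s_aA_a\|_F\le\mathrm{poly}\cdot e_m\le\varepsilon/d\tag{10}$$

for some unknown signs $s_a$.

### C.4. Decoding and signs

Write $s(w)=\prod_js_{w_j}$ and $\Lambda=\max_{|u|\le L}\|A_u\|\prec1$. Expand $\widehat A_w$ according to the positions at which the error in (10) is used. This gives

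$$\|\widehat A_w-s(w)A_w\|_F\le\sum_{j\ge1}\binom Lj\Lambda^{j+1}(\varepsilon/d)^j\prec\varepsilon/d.\tag{11}$$

**Decoder.** Given an output $y$, start from $w=\emptyset$. While $|w|<L$, append a letter $a$ satisfying

$$\|\widehat A_{wa}^\top y\|^2-\|\widehat A_w^\top y\|^2>dv/2,$$

and stop if there is none. By (8) and (11), the left side divided by $d$ equals

$$v_a\mathbf 1\{wa\text{ is a prefix of the true program}\}+O_\prec(d^{-1/2}).$$

The decoder therefore returns the true program, including its length. Maintaining the vector $\widehat A_w^\top y$ costs $O(rLd^2)$ operations in total. This recovers every $Z_i$.

**Signs.** By (8) and (11), the sign of $\langle y_i,\widehat A_{Z_i}x_i\rangle$ is $s(Z_i)$. These are linear equations over $\mathbb F_2$ for the $s_a$. Take any solution and multiply the $\widehat A_a$ by its signs. The residual sign vector $\chi$ satisfies $\chi(Z_i)=1$ for every $i$.

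Consider a fixed $\chi$ with $\chi_a\ne\chi_b$, and fix $w\in[r]^k$. The prefixes $a11w$ and $b11w$ each have probability at least $p$, and they have the same continuation law. Hence $\Pr(\chi(Z)=-1)\ge p$. The probability that any nonconstant $\chi$ survives is at most $2^re^{-pm}$. So only a global sign remains.

All the failure probabilities sum to $O(rd^{-2})\le1/d$, and every step takes time polynomial in $m$. This proves Theorem 3.1.

For Theorem 3.2, the estimates (8) hold for a fresh example of any fixed $z$, with probability at least $1-\exp(-d^{c_0})$. Their derivation did not use $\pi$. The decoder therefore returns $z$. Taking $s'=\operatorname{sign}\langle y,\widehat A_zx\rangle$ and applying (11) gives the stated error. ∎

## D. Perturbed Isometries: Proof of Corollary 3.3

**Grammar.** Take $k=\lceil C_0\log L/\log r\rceil$. Since $r\ge4^{C_0}$, we have $1\le k\le\lceil\log_4L\rceil\le L-3$. The Markov property gives Assumption 2 with

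$$1/p=r^{2(k+3)}\le r^8L^{2C_0}.$$

**Spread.** The law of each module in (3) is invariant under left and right orthogonal multiplication. Conditional on the singular values, the library therefore has the form in Assumption 1. To study those singular values, we may take $O_a=I$. Then

$$\widetilde A_a\widetilde A_a^\top=I+\rho J,\qquad J=\sqrt{1-\rho^2}\,(\Xi_a+\Xi_a^\top)+\rho(\Xi_a\Xi_a^\top-I).$$

The variables $\tau(J)$ and $\tau(J^2)$ have means $0$ and $(2-\rho^2)(1+1/d)$. Their variances are $O(d^{-2})$ by the Gaussian Poincaré inequality. So with probability $1-O(d^{-2})$,

$$\|\Xi_a\|\le3,\qquad\|J\|\le14,\qquad|\tau(J)|\le0.01,\qquad\tau(J^2)\ge0.9.$$

Since

$$A_aA_a^\top-I=\frac{\rho\,(J-\tau(J)I)}{1+\rho\tau(J)},$$

we may take $v=\rho^2/2$ and $K=30$.

**Conditioning.** For a fixed matrix plus independent $\mathcal N(0,s^2)$ entries, the inverse has norm above $x$ with probability at most $2.35\sqrt d/(xs)$ (Sankar et al., 2006). Thus $\|A_a^{-1}\|\le d^6$ with probability $1-O(d^{-2})$.

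**Determinants.** Condition on all entries of $\widetilde A_a$ except its first diagonal entry $\xi$, whose density is at most $\sqrt d/\rho\le d$. Let $S$ be the sum of squares of the other entries. Almost surely, for some $\xi_0$,

$$\log|\det A_a|=\log|\xi-\xi_0|-\tfrac d2\log(\xi^2+S)+\text{const}.$$

On the event used for the spread, $|\xi|\le4$ and $S\in[d/2,2d]$. In this range the second derivative in $\xi$ is at most $-1/4$ on each side of $\xi_0$. The preimage of an interval of length $2d^{-6}$ thus has measure $O(d^{-3})$ and probability $O(d^{-2})$.

A union bound over pairs of modules gives Assumption 1 with $\Gamma=d^6$, except with probability $O(r^2d^{-2})\le1/d$. For small $c_1$, condition (2) holds. Theorems 3.1 and 3.2 now apply. ∎

## E. Statistical-Query Lower Bound: Proof of Theorem 3.4

Fix a query. Let $f(M)\in[0,1]$ be its mean on a task with operator $M$, and let $\mu$ be the Haar mean of $f$. For independent uniform words $Z,Z'$,

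$$\mathbb E_A\big(\mathbb E_Zf(A_Z)-\mu\big)^2=\mathbb E_{Z,Z'}\mathbb E_A\big[(f(A_Z)-\mu)(f(A_{Z'})-\mu)\big].\tag{12}$$

Suppose some letter occurs exactly once in $Z$ and never in $Z'$. Conditional on the other modules, $A_Z$ is then Haar and $A_{Z'}$ is fixed. The inner expectation in (12) vanishes.

Reveal $Z'$, and then reveal $Z$ one letter at a time. Each letter of $Z$ repeats an earlier letter with conditional probability at most $2L/r$. If there is no letter of the kind just described, at least $L/2$ positions of $Z$ are repeats. Hence (12) is at most

$$2^L(2L/r)^{L/2}=(8L/r)^{L/2}=:\vartheta.$$

Fix the algorithm's random choices and run it with every query answered by its Haar mean. The resulting queries and outputs do not depend on the library. By Chebyshev's inequality, all these answers are valid except with probability $Q\vartheta/\eta^2$. Let the oracle give the Haar mean whenever it is valid.

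Any two orthogonal matrices in a Frobenius ball of radius $\sqrt d/2$ have inner product at least $d/2$. For fixed orthogonal $O$, we have $\mathbb E\langle O,A_a\rangle^2=1$. A fixed ball of that radius therefore contains $A_a$ or $-A_a$ with probability at most $4/d^2$.

The algorithm's success probability is thus at most

$$Q\vartheta/\eta^2+4r^2/d^2\le Q\vartheta/\eta^2+1/4.$$

Since it is at least $1/2$, the theorem follows. ∎

**Remark E.1 (The hard libraries are regular).** For $L\ge2$ and $r,d\ge3$, a Haar library on the language $[r]^L$ almost surely satisfies the conditions $\gamma_{\rm comp}>0$ and $\lambda_{\rm lin}>0$ of Saravanan et al. The first says that the products are distinct. It holds because independent Haar matrices almost surely generate a free group.

The second says that the derivative of $(A_a)_a\mapsto(A_z)_z$ is injective. Let $(H_a)_a$ lie in its kernel. Varying the first letter of $z$ shows that $J=A_a^{-1}H_a$ does not depend on $a$. Varying the second shows that $A_b^{-1}JA_b$ does not depend on $b$. So $J$ commutes with the independent Haar matrices $A_2A_1^{-1}$ and $A_3A_1^{-1}$, and is almost surely scalar. The derivative of $A_z$ is then $LJA_z$, which forces $J=0$.
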